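# $k$-ary PDDL Axioms Can Need $m^{k-o(1)}$ Strata of Bounded-Width Datalog on $m$ Unnamed Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

PDDL axioms are more expressive than stratified Datalog, but the difference disappears once the set of objects is fixed. We ask how many strata a translation then needs if its rules have a bounded number of variables. The answer is governed by the arity $k$ of the derived predicates and the number $m$ of objects that the translation does not mention by name. We show that $O(m^k+1)$ strata always suffice, however many named objects there are. Conversely, two standard PDDL axioms over one basic predicate of arity $k+1$ require $\Omega((m/\log m)^k)$ strata, and $\Omega(m)$ strata for $k=1$. The construction also yields $n$-element structures of arity $k+1$ that first-order logic distinguishes with $k+1$ variables, but only with $\Omega((n/\log n)^k)$ quantifier alternations, even if any larger constant number of variables is allowed. This matches the general upper bound $O(n^k)$ up to a polylogarithmic factor.

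## 1 Introduction

A state of a classical planning task interprets a set of predicates over finitely many objects. Actions change the *basic* predicates, and *axioms* compute the *derived* predicates from them by a fixed-point iteration.

As an example, take a two-player game whose positions are $k$-tuples of objects. A move appends an object to the position and drops its first entry. A basic predicate $M$ of arity $k+1$ lists the legal moves, and a player who cannot move loses. The program $\mathcal G_k$ evaluates this game:

$$
\begin{aligned}
\mathit{win}(x_1,\dots,x_k)&\leftarrow\exists y\,\big(M(x_1,\dots,x_k,y)\land \mathit{lose}(x_2,\dots,x_k,y)\big)\\
\mathit{lose}(x_1,\dots,x_k)&\leftarrow\forall y\,\big(\lnot M(x_1,\dots,x_k,y)\lor \mathit{win}(x_2,\dots,x_k,y)\big)
\end{aligned}
$$

The Fast Downward planner normalizes axioms to stratified Datalog, which has no universal quantifiers (Helmert 2009). Grundke and Röger (2026) show that this cannot work in general. PDDL axioms capture least fixed point logic, and games like $\mathcal G_1$ separate that logic from stratified Datalog (Dahlhaus 1987; Kolaitis 1991). They also point out a way around the problem: a planner knows the objects of its task, so it can replace a universal quantifier by a conjunction over all of them.

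This repair uses two pieces of information, the *number* of objects and their *names*. The number $n$ alone is already enough, because we can unroll the $O(n^k)$ stages of the fixed-point computation into separate strata. The unrolled program is fully lifted and serves all tasks with at most $n$ objects. However, it looks wasteful, since it makes no use of the recursion that Datalog offers. The classical separation does not rule out much shallower programs, because its game trees have only logarithmic depth.

We therefore ask how many strata are needed for a fixed set of objects, and how much it helps to name some of them. We consider rules with a bounded number of variables, which keeps the number of ground instances per rule polynomial. Our results are the following.

- With $m$ unnamed objects, every axiom program of arity $k$ has a translation of bounded width and polynomial size with $O(m^k+1)$ strata (Section 3).
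- Every translation of $\mathcal G_k$ of bounded width has $\Omega((m/\log m)^k)$ strata, regardless of its size. For $k=1$ the bound is $\Omega(m)$. Without names, unrolling is thus optimal up to a polylogarithmic factor in the worst case (Section 4).
- On $n$-element structures of arity $k+1$, the worst-case alternation depth and quantifier rank of $(k+1)$-variable logic are both $n^{k-o(1)}$ (Section 5). For $k\ge2$, the best earlier lower bounds known to us are logarithmic for alternation (Berkholz, Krebs, and Verbitsky 2015) and $\Omega(n^{k/2})$ for quantifier rank (Grohe et al. 2023). Both of these already hold on graphs.

## 2 Background

All structures are finite. We use first-order logic with equality and without function symbols, and write $\vec x$ and $\vec a$ for tuples of variables and objects.

### Axiom Programs

We follow the definitions of Grundke and Röger (2026). An *axiom* $P(\vec x)\leftarrow\varphi(\vec x)$ has a derived predicate $P$ in its head and a first-order formula $\varphi$ as its body. An *axiom program* is a sequence of finite sets of axioms, called *strata*. All axioms for a predicate lie in one stratum. A derived predicate may occur positively in the bodies of its own and later strata, and negatively only in later strata. Basic predicates may occur anywhere.

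A *basic state* interprets the basic predicates over a universe $U$. The strata are evaluated in order. The predicates of the current stratum start out empty, and each *stage* applies all axioms simultaneously, until the least fixed point is reached. A *query* $\langle\mathcal P,Q\rangle$ maps each basic state to the resulting interpretation of the derived predicate $Q$. The *arity* of a program is the largest arity of its derived predicates.

The program $\mathcal G_k$ has arity $k$ and a single stratum, so it conforms to the PDDL standard.

A *stratified Datalog program* is an axiom program whose bodies are existentially quantified conjunctions of literals, which may include equalities and inequalities. We call its axioms *rules* and leave the quantifiers implicit. Variables range over the whole universe. The *width* of the program is the largest number of distinct variables in a rule.

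### Translations for a Fixed Universe

We assume that the program to be translated has no constants. If necessary, they can be represented by unary basic predicates.

**Definition 1 (Translation).** Let $U$ be a nonempty finite set and $C\subseteq U$. A *$(U,C)$-translation* of a query is a stratified Datalog query that may use the objects in $C$ as constants and that gives the same answer on every basic state with universe $U$.

The objects in $C$ are *named* and the others are *unnamed*. Throughout, $n=|U|$ and $m=|U\setminus C|$. A translation may depend on $U$ and $C$ in an arbitrary way.

## 3 An Upper Bound in the Number of Unnamed Objects

Fix a query $\langle\mathcal P,Q\rangle$, where $\mathcal P$ has arity $k\geq1$. We may assume that each derived predicate has a single axiom, with distinct variables in the head. Let all bodies use variables among $x_1,\dots,x_v$, where $v\ge k$, and have quantifier rank at most $q$. Hidden constants in this section depend on $\mathcal P$.

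A stratum with $r$ predicates reaches its fixed point within $rn^k$ stages. Listing the values of all predicates at all these stages, stratum by stratum, gives relations
$$R_1,\dots,R_T,\qquad T=O(n^k),$$
of arity at most $k$. Each $R_t$ is defined by a formula $\varphi_t$ over the basic predicates and $R_1,\dots,R_{t-1}$. This formula is a body of $\mathcal P$ in which each derived predicate is replaced by an earlier relation of the list or by *false*. The formulas depend only on $\mathcal P$ and $n$, and a fixed member of the list is the answer to the query. This gives the folklore baseline.

**Theorem 1 (Unrolling).** *The query has a $(U,\emptyset)$-translation of width at most $v$ with $O(n^k)$ rules and strata.*

*Proof.* Write the $\varphi_t$ using only $\land$, $\lnot$ and $\exists$. Give each subformula its own predicate, rule and stratum. ∎

We will replace $n$ by $m$ in the bound on the strata. The idea is to evaluate the whole list in a single stratum, on the assumption that tuples of unnamed objects that have looked alike so far will continue to do so. If the assumption fails, we learn to tell two such tuples apart, and this can happen fewer than $m^k$ times.

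The *cells* of a list of subsets of $U^r$ are the classes of tuples that belong to exactly the same members of the list. We represent a partition by a list of predicates, some of which may be empty. The following lemma uses the lexicographic ordering of types known from Abiteboul and Vianu (1995).

**Lemma 1.** *Given $r$-ary predicates $S_1,\dots,S_p$, two further strata of width $2r$ with $O(p+n^r)$ rules define predicates $K_1,\dots,K_{n^r}$ whose nonempty members are the cells of $S_1,\dots,S_p$.*

*Proof.* The first stratum makes $E_0(\vec x,\vec y)$ and $G_1(\vec x)$ true everywhere. For $1\le i\le p$ and $1\le j\le n^r$, it contains the rules
$$
\begin{aligned}
E_i(\vec x,\vec y)&\leftarrow E_{i-1}(\vec x,\vec y)\land S_i(\vec x)\land S_i(\vec y)\\
E_i(\vec x,\vec y)&\leftarrow E_{i-1}(\vec x,\vec y)\land\lnot S_i(\vec x)\land\lnot S_i(\vec y)\\
\mathit{less}(\vec x,\vec y)&\leftarrow E_{i-1}(\vec x,\vec y)\land\lnot S_i(\vec x)\land S_i(\vec y)\\
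G_{j+1}(\vec y)&\leftarrow G_j(\vec x)\land\mathit{less}(\vec x,\vec y).
\end{aligned}
$$
The relation $\mathit{less}$ orders the cells linearly, and $G_j$ is the union of the cells from the $j$-th one onwards. The second stratum consists of the rules $K_j(\vec x)\leftarrow G_j(\vec x)\land\lnot G_{j+1}(\vec x)$. ∎

**Theorem 2.** *For all $U$ and $C$, the query has a $(U,C)$-translation of width at most $2v$ and size polynomial in $n$ with $O(m^k+1)$ strata.*

*Proof.* Let $A=U\setminus C$, and assume first that $m\geq1$.

A *template* $\tau$ is a tuple of length at most $k$ whose entries are named objects or indices from $\{1,\dots,k\}$. For $\vec a\in A^k$, we obtain $\tau(\vec a)$ by replacing each index $i$ with $a_i$. There are $O(n^k)$ templates, and every tuple over $U$ of length at most $k$ has the form $\tau(\vec a)$.

A relation $R$ *respects* a partition $\pi$ of $A^k$ if, for every template $\tau$ of the right length, the set
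$$\tau^{-1}(R)=\{\vec a\in A^k\mid\tau(\vec a)\in R\}$$
is a union of classes of $\pi$. In this case $R$ is a union of sets of the form $\tau(K)$ with $K\in\pi$. Moreover, $R$ then respects every refinement of $\pi$.

The translation consists of $m^k$ rounds, each with fresh predicates. A round receives a partition $\pi$ of $A^k$. The first round receives $\{A^k\}$, which is defined by inequalities with the constants. Each round has three steps.

*Step 1: Partition the variable assignments.* We identify a formula with the subset of $U^v$ that it defines. Let $\rho_0$ consist of the cells of all basic atoms and equalities over $x_1,\dots,x_v$, together with all conditions
$$(x_{i_1},\dots,x_{i_r})\in\tau(K)\qquad\text{for templates }\tau\text{ and }K\in\pi.$$
Each such condition is defined by a rule with at most $v+k$ variables. Let $\rho_{j+1}$ consist of the cells of the sets $K$ and $\exists x_iK$, for $K\in\rho_j$ and $1\le i\le v$.

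Consider formulas over the basic predicates and relations that respect $\pi$. Every such formula of quantifier rank at most $j$ defines a union of classes of $\rho_j$. This follows by induction, since such unions are closed under Boolean operations and $\exists x_i$ distributes over unions.

Let $\rho=\rho_q$. By Lemma 1, a constant number of strata defines $\rho$ and all sets $\exists x_iK$ with $K\in\rho$.

*Step 2: Evaluate all stages in one stratum.* For every $t$, put $\varphi_t$ and $\lnot\varphi_t$ into negation normal form and introduce a predicate $[\psi]$ for each subformula $\psi$. Define $R_t^+$ by $[\varphi_t]$ and $R_t^-$ by $[\lnot\varphi_t]$. Literals $R_u$ and $\lnot R_u$ with $u<t$ are read from $R_u^+$ and $R_u^-$, respectively. Basic literals, conjunction, disjunction and existential quantification translate directly into rules. For a universal quantifier we use
$$[\forall x_i\psi]\leftarrow\bigwedge_{K\in\rho}\Big(\lnot\exists x_iK\ \lor\ \exists x_i\big(K\land[\psi]\big)\Big),\tag{1}$$
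with one auxiliary predicate and two rules for each conjunct. Only basic predicates and predicates from Step 1 are negated, so all these rules fit into one stratum.

The body of (1) says that every class of $\rho$ that can be reached by changing $x_i$ can be reached at a point of $[\psi]$. If $[\psi]$ is a union of classes, this is equivalent to $\forall x_i[\psi]$. By Step 1 and induction on $t$ and on subformulas, we obtain:

$(\ast)$ If $R_1,\dots,R_{t-1}$ respect $\pi$, then $R_t^+=R_t$ and $R_t^-$ is its complement.

*Step 3: Refine.* Use Lemma 1 to form the cells of the classes of $\pi$ and all sets $\tau^{-1}(R_t^+)$. Intersect them with $A^k$ and pass the resulting partition to the next round.

If all $R_t$ respect $\pi$, then by $(\ast)$ this round and all later ones compute the entire list correctly. Otherwise, take the least $t$ such that $R_t$ does not respect $\pi$. By $(\ast)$ we have $R_t^+=R_t$, so Step 3 increases the number of nonempty classes. This can happen at most $m^k-1$ times. Hence the last round is correct, and we read the answer from it.

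Each round has constantly many strata and width at most $2v$. Its size is polynomial because every partition is represented by at most $n^v$ predicates.

If $m=0$, we use Step 2 alone and replace (1) by a conjunction over all objects. This gives a single stratum. ∎

The proof treats negated derived predicates directly. Removing them first with the compilation of Grundke and Röger (2026) could double the arity, and with it the exponent.

## 4 A Nearly Matching Lower Bound

Fix $k\ge1$, a width $w\geq k+1$, and sets $C\subseteq U$ with $m\ge2$. Let $h=(2k+1)w^k$ and
$$
b=b(k,w,m)=\begin{cases}2^{8w}&\text{if }k=1,\\[2pt] w+\big\lceil 2^h\big(h+w\ln(m+1)\big)\big\rceil&\text{if }k\geq2.\end{cases}
$$
For fixed $k$ and $w$ we have $b=O(\log m)$.

**Theorem 3.** *Every $(U,C)$-translation of $\langle\mathcal G_k,\mathit{lose}\rangle$ of width at most $w$ has at least $\lfloor m/b\rfloor^k$ strata.*

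We will build a game with $\lfloor m/b\rfloor^k$ levels in which each stratum can advance the evaluation by only one level. For $k\ge2$ there are far more levels than objects, so each object must serve in many levels. Reuse of this kind also underlies hardness condensation (Razborov 2016; Berkholz and Nordström 2016), where expander graphs prevent shortcuts. We instead choose the losing positions at random and then choose random moves consistent with them.

### Levels

Let $N=\lfloor m/b\rfloor$ and $\ell=N^k$. The theorem is trivial for $N\le1$, so assume $N\geq2$. Choose disjoint *blocks* $B_1,\dots,B_N$ of $b$ unnamed objects each, and let $V$ be their union. From now on, a *position* is a tuple in $V^k$.

Take a word over $\{1,\dots,N\}$ in which every word of length $k$ occurs exactly once as a contiguous subword (de Bruijn 1946). Number these $\ell$ occurrences from right to left. The *level* $\lambda(\vec a)$ of a position $\vec a\in B_{i_1}\times\dots\times B_{i_k}$ is the number of the occurrence of $i_1\dots i_k$.

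A tuple $(a_1,\dots,a_{k+1})\in V^{k+1}$ has the *source* $(a_1,\dots,a_k)$ and the *target* $(a_2,\dots,a_{k+1})$. It is *eligible* if its target is exactly one level below its source. For every position $\vec a$ above level 1, the next letter of the word gives a block $B$ such that $(\vec a,c)$ is eligible for all $c\in B$.

For example, let $k=N=2$ and take the word $11221$. The sets $B_1\times B_1$, $B_1\times B_2$, $B_2\times B_2$ and $B_2\times B_1$ form the levels $4$, $3$, $2$ and $1$. An eligible move from level 3 appends an object of $B_2$.

### A Random Game

We describe a game by its set $M$ of moves together with a set $Z$ of positions that are intended to be losing. Only $M$ will be part of the basic state.

**Definition 2 (Admissible pair).** Let $X$ be a set whose elements are each assigned to a block, so that levels and eligibility are defined for tuples over $X$. A pair $(M,Z)$ with $M\subseteq X^{k+1}$ and $Z\subseteq X^k$ is *admissible* if

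- (A1) every $k$-tuple of level 1 is in $Z$,
- (A2) every tuple in $M$ is eligible, and
- (A3) no tuple in $M$ has both its source and its target in $Z$.

Let $(M,Z)$ be admissible on $V$. A *request* consists of a set $S\subseteq V$ with $|S|<w$, a new element $\star$ assigned to some block $B$, and an admissible pair on $S\cup\{\star\}$ that agrees with $(M,Z)$ on $S$. An object $c\in B\setminus S$ *realizes* the request if replacing $\star$ by $c$ turns the requested pair into the restriction of $(M,Z)$ to $S\cup\{c\}$.

The next lemma adapts the standard argument for extension axioms (Fagin 1976).

**Lemma 2.** *There is an admissible pair on $V$ for which every request is realized.*

*Proof.* Toss an independent fair coin for every tuple in $V^k\cup V^{k+1}$. Put a position into $Z$ if it has level 1 or its coin shows heads. Put a tuple into $M$ if it is eligible, its coin shows heads, and its source and target are not both in $Z$. The resulting pair is admissible.

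Given a request, prescribe an outcome for each tuple of length $k$ or $k+1$ over $S\cup\{\star\}$ that contains $\star$. The outcome is heads if the request puts the tuple into $Z$ or $M$, and tails otherwise. Suppose that the coins show these outcomes when $\star$ is replaced by $c\in B\setminus S$. Then $Z$ is as requested because the request satisfies (A1), and $M$ is as requested because it satisfies (A2) and (A3). It therefore suffices that, for every $S$, $B$ and prescription of outcomes, some $c\in B\setminus S$ matches the prescription.

A prescription concerns at most $kw^{k-1}+(k+1)w^k\leq h$ tuples. Different candidates $c$ involve disjoint sets of coins. Hence the probability that no candidate matches is at most
$$(1-2^{-h})^{b-w}\leq\exp\big(-(b-w)2^{-h}\big).$$
There are at most $(m+1)^w2^h$ choices of $S$, $B$ and the prescription. For $k\geq2$, the total probability of failure is thus at most $2^he^{-h}<1$.

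For $k=1$, number the blocks by their levels. An object of $B_j$ forms eligible pairs only with objects of $B_{j-1}$ and $B_{j+1}$. For $B=B_j$ it is therefore enough to consider $S\subseteq B_{j-1}\cup B_j\cup B_{j+1}$, where $B_0=B_{N+1}=\emptyset$. Let $\mathcal E_j$ be the event that some prescription for such an $S$ has no match in $B_j$. With $h=3w$, $b=2^{8w}$ and $w\ge2$, we get
$$\Pr[\mathcal E_j]\leq(3b+1)^w\,2^{3w}\exp(1-2^{5w})\leq 2^{8w^2+5w}\exp(1-2^{5w})<\tfrac1{16}.$$
The event $\mathcal E_j$ depends only on coins of tuples within these three blocks. It is thus independent of the family of all $\mathcal E_i$ with $|i-j|>2$, which leaves out at most four other events. By the Lovász Local Lemma (Erdős and Lovász 1975), events of probability at most $1/(4d)$, each independent of the family of all but $d$ others, can be avoided simultaneously. We apply this with $d=4$. ∎

Fix such a pair $(M,Z)$, and let $\mathcal S$ be the basic state with universe $U$ and move relation $M$. Objects outside $V$, including all named objects, occur in no move.

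**Lemma 3.** *In $\mathcal S$, a position satisfies $\mathit{lose}$ iff it is in $Z$, and it satisfies $\mathit{win}$ iff it is not in $Z$.*

*Proof.* We use induction on the level. By (A2), all moves from a position $\vec a$ lead to the level below, and there are none if $\lambda(\vec a)=1$.

If $\vec a\in Z$, then by (A3) all its moves lead out of $Z$. So $\mathit{lose}(\vec a)$ holds and $\mathit{win}(\vec a)$ does not.

If $\vec a\notin Z$, then $\lambda(\vec a)>1$ by (A1). Let $S$ be the set of entries of $\vec a$, so $|S|\le k<w$. Assign $\star$ to the block that makes $(\vec a,\star)$ eligible. Request that all $k$-tuples containing $\star$ are in $Z$ and that $(\vec a,\star)$ is the only move containing $\star$. This is admissible because $\vec a\notin Z$. By Lemma 2, there is a move from $\vec a$ into $Z$. So $\mathit{win}(\vec a)$ holds and $\mathit{lose}(\vec a)$ does not. ∎

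### One Level per Stratum

We now define families of partial maps that preserve everything derived in the first $s$ strata. They are strategies in the existential pebble game (Kolaitis and Vardi 1995), with one change of sides per stratum (cf. Grädel and McColm 1996).

**Definition 3.** For $s\geq1$, the family $\mathcal F_s$ consists of the injective partial maps $f$ from $V$ to $V$ that are defined on at most $w$ objects, keep each object in its block, preserve membership and non-membership in $M$, and satisfy the following for all positions $\vec a$ over their domain:

- (F1) if $\lambda(\vec a)\leq s$ and $\vec a\in Z$, then $f(\vec a)\in Z$;
- (F2) if $\lambda(\vec a)\leq s+1$ and $f(\vec a)\in Z$, then $\vec a\in Z$.

These maps preserve levels. Each family contains the empty map and is closed under restrictions. Directly from the definition,
$$f\in\mathcal F_{s+1}\quad\text{implies}\quad f\in\mathcal F_s\ \text{ and }\ f^{-1}\in\mathcal F_s.\tag{2}$$

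So inverting a map costs one level. The key point is that extending a map costs nothing. Above level $s$ we may send every new position to a winning one, and (A3) never forbids a move that starts or ends in a winning position.

**Lemma 4.** *Let $f\in\mathcal F_s$ be defined on fewer than $w$ objects, and let $c\in V$ lie outside its domain. Then $f$ extends to a map $g\in\mathcal F_s$ with domain $\operatorname{dom}f\cup\{c\}$. Moreover, we can ensure that $g(\vec a)\notin Z$ for every position $\vec a$ over this domain that contains $c$ and has $\lambda(\vec a)>s$.*

*Proof.* Let $S$ be the range of $f$, assign $\star$ to the block of $c$, and let $f'=f\cup\{c\mapsto\star\}$. We define a pair $(M',Z')$ on $S\cup\{\star\}$ that agrees with $(M,Z)$ on $S$. For $(k+1)$-tuples $\vec e$ and $k$-tuples $\vec a$ that contain $c$, let
$$
\begin{aligned}
f'(\vec e)\in M'&\quad\text{iff}\quad\vec e\in M,\\
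f'(\vec a)\in Z'&\quad\text{iff}\quad\vec a\in Z\text{ and }\lambda(\vec a)\leq s.
\end{aligned}\tag{3}
$$

This pair satisfies (A1) because $s\geq1$, and (A2) because $f'$ preserves blocks.

Suppose that some $f'(\vec e)\in M'$ violates (A3). It must contain $\star$, since $(M,Z)$ is admissible. So its source or its target contains $\star$, and by (3) that tuple has level at most $s$. By eligibility, both source and target have level at most $s+1$. On these levels, $f'(\vec a)\in Z'$ implies $\vec a\in Z$. This follows from (3) if $\vec a$ contains $c$, and from (F2) otherwise. Hence the source and the target of $\vec e$ are both in $Z$. Since $\vec e\in M$, this contradicts (A3) for $(M,Z)$.

Thus we have defined a request, and by Lemma 2 some object $c'$ realizes it. By (3), the map $g=f\cup\{c\mapsto c'\}$ has all the required properties. ∎

For $f\in\mathcal F_s$, let $\hat f$ be its extension by the identity on $U\setminus V$. This map is still injective and preserves membership and non-membership in $M$.

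**Lemma 5.** *Consider a stratified Datalog program of width at most $w$ whose constants lie outside $V$, evaluated on $\mathcal S$. Let $P$ be a predicate of stratum $s$, let $f\in\mathcal F_s$, and let $\vec a$ be a tuple over the domain of $\hat f$. If $P(\vec a)$ is derived, then so is $P(\hat f(\vec a))$.*

*Proof.* We use induction on $s$ and, within a stratum, on the stage at which $P(\vec a)$ is derived. Take a rule and a variable assignment $\alpha$ that derive it at this stage. Every entry of $\vec a$ that lies in $V$ is a value of $\alpha$, and $\alpha$ has at most $w$ values. Restrict $f$ to these entries. Then use Lemma 4 repeatedly to obtain a map $g\in\mathcal F_s$ that is defined on all values of $\alpha$ in $V$.

We check that $\hat g\circ\alpha$ satisfies each literal of the body. Note that $\hat g$ fixes all constants.

- Literals with $M$ or equality are preserved by $\hat g$.
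- Positive literals of stratum $s$ were derived at an earlier stage, so the induction hypothesis applies.
- Positive literals of a stratum $s'<s$ are preserved because $g\in\mathcal F_{s'}$ by (2).
- Let $\lnot P'(\vec e)$ be a true literal with $P'$ in a stratum $s'<s$. By (2) we have $g^{-1}\in\mathcal F_{s'}$. If $P'(\hat g(\vec e))$ were derived, the induction hypothesis for $g^{-1}$ would give $P'(\vec e)$, a contradiction.

Hence the rule derives $P(\hat g(\vec a))$, which is $P(\hat f(\vec a))$. ∎

*Proof of Theorem 3.* There is a position $\vec a\in Z$ of level $\ell$. To find one, choose its first $k-1$ entries in the appropriate blocks. For the last entry, request that all $k$-tuples containing $\star$ are in $Z$ and that no move contains $\star$.

Starting from the empty map, add the distinct entries of $\vec a$ one at a time by Lemma 4 with $s=\ell-1$. The last application yields
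$$f\in\mathcal F_{\ell-1}\quad\text{with}\quad\vec a\in Z\ \text{ and }\ f(\vec a)\notin Z.\tag{4}$$

By Lemma 3, the answer of a translation on $\mathcal S$ contains $\vec a$ but not $f(\vec a)$. By Lemma 5 and (2), this is impossible with width at most $w$ and at most $\ell-1$ strata. ∎

Theorems 1, 2 and 3 combine to our main result.

**Corollary 1.** *Fix $k\geq1$. Every query given by a program of arity $k$ has translations of constant width with $O(m^k+1)$ strata. For $\langle\mathcal G_k,\mathit{lose}\rangle$ and every fixed width bound $w\geq2k+2$, the following holds as $m\to\infty$.*

1. *The least number of strata is $\Omega((m/\log m)^k)$ and $O(m^k)$. For $k=1$ it is $\Theta(m)$.*
2. *If no object is named, the same bounds hold for the least number of rules.*

Theorem 3 also allows slowly growing width. It gives $m^{k-o(1)}$ strata whenever $w=o((\log m)^{1/k})$. Some bound on the width is necessary, however. With $m$ additional variables, a rule can express $\forall y\,\psi(y)$ by requiring $\psi$ for all named objects and for $m$ distinct unnamed ones. Using this in place of (1) gives a single stratum.

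The lower bound also tolerates a good deal of static information. Each map $\hat f$ extends to a permutation of $U$ that fixes every block as a set and every object outside $V$. The proof therefore still applies if the translation may read additional relations that are invariant under these permutations. In particular, it applies if the unnamed objects are arranged in a linearly ordered sequence of groups of size $b=O(\log m)$, each with its own type predicate.

## 5 Relationship to Finite-Variable Logic

Suppose that two $n$-element structures are distinguished by a first-order sentence with $k+1$ variables. Then quantifier rank $O(n^k)$ suffices, because the partition of their $k$-tuples by formulas of increasing rank can be refined only $O(n^k)$ times. The same bound follows for the *alternation depth*. By this we mean the largest number of blocks of equal quantifiers along a chain of nested quantifiers in the negation normal form.

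For alternation depth, Berkholz, Krebs, and Verbitsky (2015) prove a linear lower bound with two variables and a logarithmic one with more variables. For quantifier rank, Berkholz and Nordström (2016) prove a lower bound of $n^{\Omega(k/\log k)}$, which Grohe, Lichter, and Neuen (2023) improve to $n^{\Omega(k)}$. Like ours, these two constructions use relations whose arity grows with $k$. Grohe et al. (2023) obtain $\Omega(n^{k/2})$ on graphs, and de Rezende et al. (2025) extend that approach to trade-offs that tolerate additional variables. These bounds on quantifier rank also hold with counting quantifiers. Ours concerns the logic without counting, where it attains the optimal exponent for both measures.

**Theorem 4.** *Fix $k\geq1$ and $w\geq k+1$. For all sufficiently large $n$, there are two $n$-element structures with one $(k+1)$-ary and $k$ unary relations such that*

1. *some first-order sentence with $k+1$ variables distinguishes them, and*
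2. *every first-order sentence with at most $w$ variables that distinguishes them has alternation depth $\Omega((n/\log n)^k)$. For $k=1$ the bound is $\Omega(n)$.*

*Proof.* Carry out the construction of Section 4 with $C=\emptyset$ and width $w+k$, and take $\vec a$ and $f$ from (4). Expand $\mathcal S$ by unary relations $P_1,\dots,P_k$ in two ways, once with $P_i=\{a_i\}$ and once with $P_i=\{f(a_i)\}$.

Every stage of $\mathit{win}$ and $\mathit{lose}$ is definable with $k+1$ variables, since the variable dropped by one move can be reused for the next. Let $\theta(\vec x)$ define a stage of $\mathit{lose}$ at which the fixed point on $\mathcal S$ has been reached. By Lemma 3, the sentence $\exists\vec x\,(\bigwedge_iP_i(x_i)\land\theta(\vec x))$ distinguishes the two expansions.

Now take any distinguishing sentence with at most $w$ variables and alternation depth $d$. After negating it if necessary, it holds in the first expansion. Replace each atom $P_i(x)$ by $x=z_i$, where $z_1,\dots,z_k$ are fresh variables. The resulting formula $\chi(\vec z)$ has at most $w+k$ variables. In $\mathcal S$ it holds for $\vec a$ and fails for $f(\vec a)$.

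Let $\Sigma_1$ be the closure of the literals under $\land$, $\lor$ and $\exists$. Let $\Sigma_{s+1}$ be the closure of the $\Sigma_s$ formulas and their negations under the same operations. Writing universal blocks as negated existential ones puts $\chi$ into $\Sigma_{d+1}$. With one predicate per subformula, a $\Sigma_s$ formula becomes a stratified Datalog program with at most $s$ strata and no additional variables.

By Lemma 5, (2) and (4), we must have $d+1\geq\ell$, where $\ell=\lfloor n/b(k,w+k,n)\rfloor^k$. ∎

## 6 Conclusion and Future Work

Fixing the objects of a task makes every PDDL axiom program expressible in stratified Datalog. For rules of bounded width, we determined the worst-case number of strata up to a polylogarithmic factor: it is $m^{k-o(1)}$ for arity $k$ and $m$ unnamed objects. Expanding universal quantifiers is cheap because it names every object. A translation of bounded width that leaves even a constant fraction of the objects unnamed can need almost as many strata as complete unrolling.

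Three questions remain open. First, for $k\geq2$ our bounds differ by a factor of $(\log m)^k$. Second, the hard instances use a basic predicate of arity $k+1$, and we do not know whether binary basic predicates can force a superlinear number of strata. Third, Theorem 3 becomes trivial once the width exceeds a constant multiple of $(\log m)^{1/k}$. It therefore does not exclude translations of polylogarithmic size with wide rules, although such rules would have superpolynomially many ground instances.
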